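# Sharp bounds on causal effects using many weak instruments from auxiliary datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shuai et al. (2023) identify a causal effect from a primary dataset on treatment and outcome and an auxiliary dataset on instrument and treatment. They assume an additive treatment equation and restrict the distribution of the confounders. We ask what this design reveals when only instrument validity is assumed, and there are many weak independent instruments, each reported separately. Deciding exactly which confounders agree with the reports is #P-hard. We show that a single inequality nevertheless decides it, up to an error that vanishes with the relative size of the largest instrument. For a binary treatment, the Gaussian isoperimetric function of the latent propensity score must average at least the joint strength of the instruments. This gives asymptotically sharp bounds on the average treatment effect. They improve on Manski's bounds at explicit thresholds, and always do so when the liability-scale heritability exceeds 1/4. They close to a point when the instruments explain 64% of the variance of a balanced treatment, or 7.2% of the variance of a treatment with prevalence 1%. We also estimate the bounds and determine what the full control function projection adds for a continuous treatment.

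## 1. Introduction

An instrumental variable allows a study to learn about a causal effect despite unmeasured confounding. When instrument, treatment and outcome are recorded together, validity of the instrument alone yields sharp bounds (Balke and Pearl, 1997). Often they are recorded in different studies. The usual two-sample design pairs an instrument–treatment sample with an instrument–outcome sample (Angrist and Krueger, 1992). Ramsahai (2007) derived nonparametric bounds for it, and Trane and Kang (2022) found that such bounds are usually wide for genetic instruments.

Shuai et al. (2023) proposed a design in which the instrument never meets the outcome. A primary dataset records treatment and outcome, and an auxiliary dataset records instrument and treatment. They obtain point identification in a structural equation model, and leave binary treatments and discrete outcomes open. Their motivating instrument is a genetic variant. For many exposures a great number of such variants are known, each weak and each published as a separate summary statistic. If only validity is assumed, what does the whole collection say about the effect in the primary dataset?

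The information must be indirect. Instruments and confounders are independent causes of one treatment, so what the former explain is unavailable to the latter. We determine this trade-off. Let $h$ be the Euclidean norm of the covariances between the treatment and the standardized instruments. For a binary treatment, let $e(U)$ be the probability of treatment given the confounder $U$. With many weak instruments, the confounder agrees with all the auxiliary datasets essentially if and only if

$$E\big[\varphi\{\Phi^{-1}(e(U))\}\big]\ge h, \tag{1.1}$$

where $\varphi$ and $\Phi$ are the standard normal density and distribution function. No normality, monotonicity or threshold model is assumed. Thus the auxiliary datasets amount to a sensitivity model whose form is forced and whose parameter is identified. In other sensitivity models of this integral type the analyst chooses both (Jin, Ren and Zhou, 2022).

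The closest mathematical work concerns independent signals about a common state. He, Sandomirskiy and Tamuz (2021) characterize two such signals about a binary state, which corresponds here to one instrument and the confounder. For more signals they give necessary information inequalities; see also Strack and Yang (2024). Gopalan, Nisan and Roughgarden (2015) show that the exact feasibility problem is #P-hard, already for fair binary instruments and no confounder. In that special case, the necessity of (1.1) is the level-one inequality for Boolean functions with small coefficients (Khot et al., 2007; Matulef et al., 2010). Our main contribution is the converse: every confounder that satisfies (1.1) with a small margin reproduces *every* reported covariance *exactly*. To our knowledge, this converse and the resulting causal bounds are new.

Section 2 sets out the model. Section 3 contains the main theorem and the bounds. Section 4 treats estimation, and Section 5 evaluates the bounds in an example. Section 6 uses the whole control function projection, and Section 7 discusses limitations. All proofs are in the Supplementary Material below.

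## 2. Notation and Model

Let $A$ be a real treatment with finite variance and $Y$ an outcome. The potential outcomes are $Y_a=y(a,U)$, where $U$ is a latent variable in a Polish space, and $Y=Y_A$. Covariates are conditioned on implicitly. The primary dataset reveals the law of $(A,Y)$. For $j=1,\dots,k$, the $j$th auxiliary dataset comes from the same population and reports the law of an instrument $Z_j\in\mathbb R^{d_j}$ and the vector $b_j=\operatorname{cov}(Z_j,A)$. Write $Z=(Z_1,\dots,Z_k)$ and $b=(b_1,\dots,b_k)$, both of dimension $d=\sum_j d_j$.

**Assumption 1.** $Z_1,\dots,Z_k$ and $U$ are mutually independent.

**Assumption 2.** Each $Z_j$ has mean zero and identity covariance matrix, and $E|v^\top Z_j|^3\le\kappa\|v\|^3$ for all $v$.

Necessarily $\kappa\ge1$. Correlated variants may be placed in one block $Z_j$. Nothing is assumed about how $A$ depends on $(Z,U)$. Suppose that $A$ is binary and $Z_j$ is a full set of orthonormal contrasts for a categorical instrument. Then $P(A=1\mid Z_j)=E(A)+b_j^\top Z_j$, so the report determines the entire law of the $j$th dataset.

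Assume $b\neq0$, and put

$$h=\|b\|,\qquad \theta=b/h,\qquad \delta=\max_j\|\theta_j\|,\qquad \epsilon=\kappa\delta .$$

The instruments explain a fraction $R^2=h^2/\operatorname{var}(A)$ of the treatment variance. "Many weak instruments" means that $\epsilon$ is small. For $k$ instruments of comparable strength, $\epsilon=O(k^{-1/2})$.

Let $Q$ be a candidate law of $(A,U)$. An *extension* of $Q$ is a law of $(Z,A,U)$ that has $(A,U)\sim Q$, has the reported marginals for the $Z_j$, and satisfies Assumption 1. We call $Q$ *compatible* if some extension has $E(ZA)=b$. Every extension can be written as $A=f(Z,U,\xi)$ with independent noise $\xi$, so it is a structural model with valid instruments.

The identified set of a causal parameter consists of its values at pairs $(y,Q)$ that reproduce the primary law and have $Q$ compatible. The problem is therefore to describe the compatible laws.

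## 3. Identification

### 3.1 Review of the control function projection

Shuai et al. (2023) work with

$$Y=\alpha^\top g(A)+\beta^\top\tilde U+\eta,\qquad A=m(Z)+l^\top\tilde U+\varepsilon, \tag{3.1}$$

where $g$ is known and $\tilde U$ is a vector of confounders. Their auxiliary dataset identifies the control function projection $C(A)=A-E\{m(Z)\mid A\}$. If $E(\tilde U\mid A)$ is proportional to $E(\varepsilon\mid A)$, then $E(Y\mid A)$ is a linear combination of $g(A)$ and $C(A)$. This identifies $\alpha$ when these functions are linearly independent. For a binary treatment, two centred functions of $A$ are never linearly independent.

Without such structure, one elementary restriction remains. Since $h=E[\theta^\top Z\{A-E(A\mid U)\}]$, the Cauchy–Schwarz inequality gives

$$E\{\operatorname{var}(A\mid U)\}\ge h^2. \tag{3.2}$$

A variance budget of this kind can be used in an omitted variable analysis (Cinelli and Hazlett, 2020). It ignores the mutual independence of the instruments, and it can be far from sharp.

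### 3.2 Identification using auxiliary datasets

Let $I(e)=\varphi\{\Phi^{-1}(e)\}$, with $I(0)=I(1)=0$, be the Gaussian isoperimetric function. Define

$$J(Q)=\int_{-\infty}^{\infty}E\big[I\{Q(A>t\mid U)\}\big]\,dt .$$

By Lemma 1 below, $J(Q)$ is the largest covariance that $A$ can have with a standard normal variable independent of $U$. For a binary treatment it is the left side of (1.1).

**Theorem 1.** *Let Assumption 2 hold, and let $Q$ be any law of $(A,U)$.*

*(i) If $0\le A\le1$ and $Q$ is compatible, then $J(Q)\ge h-\epsilon/2$.*

*(ii) If $0\le A\le1$, $22\kappa^2\epsilon\le h^3$ and $J(Q)\ge h+\epsilon$, then $Q$ is compatible.*

*(iii) Let $E(A^2)<\infty$. Consider any sequence of reports with $\kappa$ fixed, $\epsilon\to0$ and $h\to h_0>0$. Then $Q$ is eventually compatible if $J(Q)>h_0$, and eventually incompatible if $J(Q)<h_0$.*

The theorem concerns each $Q$ separately, so it applies to any causal parameter under any further restriction on the potential outcomes. Under the conditions of (ii), the identified set lies between the two sets obtained from $J\ge h+\epsilon$ and $J\ge h-\epsilon/2$. In the limit, the instrument distributions and the pattern of the $b_j$ matter only through $h$.

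Part (i), which makes the bounds valid, holds for every $k$. The condition $22\kappa^2\epsilon\le h^3$ is conservative. It can be dropped when the instruments are scalar and identically distributed with equal $b_j$.

**Example 1 (Constant effects).** Keep only the outcome equation of (3.1), so that $U=Y-\alpha^\top g(A)$. Each $\alpha$ determines a law $Q_\alpha$ from the primary dataset. In the limit, $\alpha$ is retained if $J(Q_\alpha)>h$ and excluded if $J(Q_\alpha)<h$.

Take $g(A)=A$. Let $\Delta$ be the difference between $\alpha$ and the least squares slope, and let $\sigma^2$ be the residual variance. Second moments alone give

$$\Delta^2\le\sigma^2\{h^{-2}-1/\operatorname{var}(A)\}. \tag{3.3}$$

If $(A,Y)$ is bivariate normal, (3.3) is equivalent to $J(Q_\alpha)\ge h$. Now let $A$ be binary, and let $Y$ given $A$ be normal with constant variance. As $h\to0$, the set $\{\alpha:J(Q_\alpha)\ge h\}$ has radius $\{1+o(1)\}\,\sigma\{8\log(1/h)\}^{1/2}$, whereas (3.3) has radius about $\sigma/h$.

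**Example 2 (Heritability).** Let $A$ be binary with $p=P(A=1)$. The ratio

$$\{h/I(p)\}^2=R^2\,p(1-p)/I(p)^2$$

is the classical conversion of $R^2$ to the liability scale (Dempster and Lerner, 1950). That formula was derived from a normal threshold model. Theorem 1 shows that, with no such model, it is the summary of the instruments that governs confounding.

### 3.3 Bounds for a binary treatment

Let $A$ be binary with $0<p<1$, and take $U=(Y_0,Y_1)$. Suppose that the potential outcomes lie in a known compact set $\mathcal Y$ with $\{0,1\}\subseteq\mathcal Y\subseteq[0,1]$. The target is $\tau=E(Y_1-Y_0)$. Write

$$p_{ay}=P(A=a,Y=y),\qquad L(v,w)=(v+w)\,I\{v/(v+w)\},\qquad L(0,0)=0 .$$

For $0\le x\le I(p)$, let $\underline\tau(x)$ and $\overline\tau(x)$ be the minimum and maximum of $\tau$ over laws that reproduce the primary law and satisfy $J(Q)\ge x$. These are concave programs, finite-dimensional when $\mathcal Y$ is finite. At $x=0$ they give the bounds of Manski (1990).

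**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) If $22\kappa^2\epsilon\le h^3$ and $h+\epsilon\le I(p)$, the identified set for $\tau$ is an interval. Its endpoints are within $\epsilon/\{I(p)-h\}$ of $\underline\tau(h)$ and $\overline\tau(h)$.*

*(ii) We have $\overline\tau(x)<\overline\tau(0)$ if and only if $x>L(p_{11},p_{00})$, and $\underline\tau(x)>\underline\tau(0)$ if and only if $x>L(p_{10},p_{01})$. At least one of these holds whenever $x>I(p)/2$. The factor $1/2$ cannot be lowered.*

*(iii) Both $\underline\tau(x)$ and $\overline\tau(x)$ are within $\{I(p)-x\}^{1/2}/\{2p(1-p)\}$ of $E(Y\mid A=1)-E(Y\mid A=0)$.*

*(iv) Let $\mathcal Y=\{0,1\}$. A value $\tau\in[0,p_{11}+p_{00}]$ belongs to $[\underline\tau(x),\overline\tau(x)]$ if and only if*

$$\max_{\substack{v+w=\tau\\ 0\le v\le p_{11},\ 0\le w\le p_{00}}}\big\{L(p_{10},p_{00}-w)+L(v,w)+L(p_{11}-v,p_{01})\big\}\ge x. \tag{3.4}$$

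*Negative values are treated by replacing $Y$ with $1-Y$. In particular, zero is excluded if and only if $E[I\{P(A=1\mid Y)\}]<x$.*

By (ii), if $Y$ has no atom at 0 or 1, any positive $h$ improves both limiting bounds. For a binary outcome, the instruments leave each bound unchanged up to a threshold, and a liability-scale heritability above $1/4$ always passes one of the two thresholds. By (iii), the effect becomes point identified at $h=I(p)$, although much of the treatment variance is then still unexplained. By (iv), for a binary outcome the sign of the average effect is identified exactly when the hypothesis of no effect for anyone is refuted.

## 4. Estimation and Inference

Let $A$ and $Y$ be binary. The primary dataset has $n_0$ units and each auxiliary dataset has $n_1$. The auxiliary datasets are either mutually independent or all collected on the same units. The laws of the $Z_j$ are taken as known, for example from a reference panel.

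**Step 1.** Estimate the $p_{ay}$ and $p$ by the primary sample frequencies.

**Step 2.** With the inner sum over the units of dataset $j$, compute

$$T=\frac1{n_1(n_1-1)}\sum_{j=1}^k\sum_{i\ne i'}A_iA_{i'}Z_{ij}^\top Z_{i'j},\qquad \hat h=\min\{T_+^{1/2},I(\hat p)\}.$$

**Step 3.** Solve (3.4) with the estimated frequencies and $x=\hat h$.

**Theorem 3.** *Under Assumptions 1 and 2,*

$$E(T)=h^2,\qquad \operatorname{var}(T)\le \frac{4h^2}{n_1}+\frac{2d}{n_1(n_1-1)} .$$

*Suppose also that $\kappa$ and the $p_{ay}>0$ are fixed, $h\to h_0\in(0,I(p))$, $\epsilon\to0$, $n_0,n_1\to\infty$ and $d=o(n_1^2)$. Then the estimated bounds differ from the endpoints of the exact identified set by*

$$O_p\big(n_0^{-1/2}+n_1^{-1/2}+d^{1/2}/n_1+\epsilon\big).$$

The number of instruments may therefore far exceed the sample size, and none needs to be individually detectable. Chebyshev's inequality turns the variance bound into a finite-sample lower confidence limit for $h$. Given an upper bound on $\epsilon$ and a confidence region for the $p_{ay}$, Theorem 1(i) then yields a valid confidence interval for $\tau$.

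## 5. Numerical Illustration

The following numbers are evaluations of the formulas above, in the limit $\epsilon\to0$.

**Table 1.** The value $R^2=I(p)^2/\{p(1-p)\}$ at which $\tau$ is point identified. The variance budget (3.2) requires $R^2=1$.

| Prevalence $p$ | 0.50 | 0.20 | 0.10 | 0.05 | 0.01 |
|---|---|---|---|---|---|
| $R^2$ | 0.637 | 0.490 | 0.342 | 0.224 | 0.072 |

Next let all four $p_{ay}$ equal $1/4$, so that Manski's interval is $[-0.5,0.5]$. By symmetry and concavity, the maximum in (3.4) is at $v=w$ and equals

$$\tau I(1/2)+(1-\tau)I\{1/(2-2\tau)\}.$$

The same argument with $e(1-e)$ in place of $I(e)$ shows that (3.2) is equivalent to $\tau^2/(1-|\tau|)\le1-R^2$.

**Table 2.** The value of $R^2$ at which the bounds become $[-t,t]$.

| $t$ | 0.5 | 0.4 | 0.3 | 0.2 | 0.1 | 0 |
|---|---|---|---|---|---|---|
| Sharp bounds | 0.159 | 0.383 | 0.512 | 0.587 | 0.626 | 0.637 |
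| Variance budget | 0.500 | 0.733 | 0.871 | 0.950 | 0.989 | 1 |

The first column is the threshold below which the bounds do not move. At $R^2=0.637$ the sharp bounds have closed to a point, while the variance budget still allows $|\tau|\le0.448$.

## 6. Extension

For a continuous treatment, individual-level auxiliary data reveal more than covariances. They give the projections $\mu_j(A)=E(Z_j\mid A)$, which determine the law of $(Z_j,A)$ for a fully coded categorical instrument. Let $\mu=(\mu_1,\dots,\mu_k)$. Fix any unit vector $\theta$, define $\delta$ and $\epsilon$ from it as before, and put

$$\nu(A)=\theta^\top\mu(A),\qquad \varrho=\|\mu(A)-\theta\nu(A)\|_2,$$

where $\|X\|_2^2=E\|X\|^2$. The quantity $\varrho$ is identified, and it is small when the instruments act through one index.

If (3.1) holds with $m(Z)=\gamma\,\theta^\top Z$, then $\nu(A)=\{A-C(A)\}/\gamma$. If, in addition, the instruments are scalar and identically distributed with equal coefficients, then $\varrho=0$ by exchangeability. The next theorem therefore describes what the control function projection says once the structural assumptions are removed. The relevant condition is

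$$E\{\nu(A)1(A\in B)\}\le E\big[I\{Q(A\in B\mid U)\}\big]\quad\text{for all Borel sets }B. \tag{6.1}$$

**Theorem 4.** *Let Assumption 2 hold, and let $Q$ have the observed marginal for $A$. There is a universal function $\omega$, with $\omega(r)\to0$ as $r\to0$, such that the following hold.*

*(i) If $Q$ has an extension with $\|E(Z\mid A)-\mu(A)\|_2\le r$, then (6.1) holds with $r+\epsilon/2$ added to its right side.*

*(ii) If (6.1) holds, then $Q$ has an extension with $\|E(Z\mid A)-\mu(A)\|_2\le\varrho+\omega(\kappa\delta^{1/2})$.*

Thus (1.1) is replaced by one isoperimetric inequality for each way of dichotomizing the treatment. The family (6.1) has the form familiar from Strassen (1965) and Border (1991). The new point is that it accounts for all $k$ projections at once. The error in (ii) is aggregated over all instruments and does not grow with $k$. Unlike in Theorem 1(ii), the match is approximate.

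## 7. Discussion

Many weak instruments that are never observed with the outcome constrain confounding through the Gaussian isoperimetric function, and asymptotically in no other way. The resulting bounds are wide unless the heritability is high. This shows how much of the point identification in Shuai et al. (2023) is supplied by their structural model.

Several limitations remain. Every instrument counted in $h$ must be valid. The third-moment bound excludes regimes dominated by very rare variants. Theorem 1(ii) needs a very large number of instruments, and we have not optimized its constants. A dataset that records all instruments jointly contains more information than the separate reports studied here. Finally, Theorem 4 is sharp only when $\varrho$ is small, and we do not treat instruments that act through several indices.

## Supplementary Material

### S1. Two lemmas

For a centred square-integrable variable $S$, let $I_S(e)=\int_{1-e}^1F_S^{-1}(u)\,du$. This function is nonnegative, and $E(S1_B)\le I_S\{P(B)\}$ for every event $B$. For a standard normal variable, $I_S=I$. We also use $I\le I(1/2)<0.4$ and $I''=-1/I$.

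**Lemma 1.** *Let $X$ be a centred square-integrable vector. Let $\Pi$ be the set of laws of $(X,A,U)$ in which $X$ has its given law, $(A,U)\sim Q$, and $X$ is independent of $U$. Then $\Pi$ is convex and weakly compact. For square-integrable $\psi(A)$, the map $E\{X\psi(A)\}$ is affine and continuous on $\Pi$, and*

$$\max_\Pi E\{\lambda^\top X\,\psi(A)\}=\int E\big[I_{\lambda^\top X}\{Q(\psi(A)>t\mid U)\}\big]\,dt. \tag{S.1}$$

*Proof.* The set $\Pi$ is defined by fixing the marginals of $(X,U)$ and $(A,U)$, so it is convex, closed and tight. Approximate $X$ and $\psi(A)$ in $L^2$ by bounded continuous functions of $X$ and of $A$. The error is uniform over $\Pi$, which gives continuity.

Put $S=\lambda^\top X$. Since $E(S)=0$, Fubini's theorem gives

$$E\{S\psi(A)\}=\int E[S\,1\{\psi(A)>t\}]\,dt.$$

Given $U$, the law of $S$ is unchanged. Conditioning on $U$ therefore bounds the integrand by that of (S.1).

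For equality, let $\xi$ be the randomized conditional rank of $\psi(A)$ given $U$. It is uniform and independent of $U$. Given $U$, each event $\{\psi(A)>t\}$ is an upper tail of $\xi$. Set $S=F_S^{-1}(\xi)$, and draw $X$ from its conditional law given $\lambda^\top X=S$, using fresh randomness. This law belongs to $\Pi$ and attains the bound for every $t$. ∎

**Lemma 2.** *Let $\theta$ be a unit vector with $\max_j\|\theta_j\|=\delta$, and put $\epsilon=\kappa\delta$. If $v\perp\theta$ and $\|v\|=x$, then for all $e\in[0,1]$,*

$$\big|I_{(\theta+v)^\top Z}(e)-(1+x^2)^{1/2}I(e)\big|\le\frac{\epsilon(1+3x+3x^2)+\kappa x^3}{2(1+x^2)}. \tag{S.2}$$

*Proof.* We use Theorem 1.1 of Goldstein (2010): if $X_j$ are independent and centred with total variance $\sigma^2$, the distribution function $F$ of $\sum_jX_j/\sigma$ satisfies $\|F-\Phi\|_1\le\sigma^{-3}\sum_jE|X_j|^3$.

Put $\lambda=\theta+v$, so that $\|\lambda\|^2=1+x^2$. The $L^1$ distance between distribution functions equals that between quantile functions. Hence

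$$\int_0^1\big|F^{-1}_{\lambda^\top Z}-\|\lambda\|\Phi^{-1}\big|\le\kappa\sum_j\|\lambda_j\|^3/\|\lambda\|^2 .$$

The difference of the quantile functions integrates to zero. Its integral over any interval is therefore at most half this bound in absolute value. Finally, expanding the cube and applying the Cauchy–Schwarz inequality gives

$$\sum_j(\|\theta_j\|+\|v_j\|)^3\le\delta+3\delta x+3\delta x^2+x^3.\qquad∎$$

### S2. Proof of Theorem 1

By Lemma 1, the vectors $E(ZA)$ attained by extensions of $Q$ form a compact convex set. Its support function is

$$H(\lambda)=\int E\big[I_{\lambda^\top Z}\{Q(A>t\mid U)\}\big]\,dt .$$

Thus $Q$ is compatible if and only if $H(\lambda)\ge\lambda^\top b$ for all $\lambda$. The function $H$ is nonnegative, convex and positively homogeneous. Rescaling any $\lambda$ with $\lambda^\top b>0$, the condition becomes

$$H(\theta+v)\ge h\quad\text{for all }v\perp\theta. \tag{S.3}$$

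Write $J=J(Q)$. When $0\le A\le1$, the integrals defining $H$ and $J$ run over $[0,1]$. So $|H(\theta+v)-(1+x^2)^{1/2}J|$ is at most the right side of (S.2). In particular, $|H(\theta)-J|\le\epsilon/2$.

**(i)** Take $v=0$ in (S.3).

**(ii)** The normal approximation is accurate only near $\theta$. We verify (S.3) in a neighbourhood of $\theta$ and then use convexity.

We have $h\le J<0.4$, so $x_0=2h/(3\kappa)$ is less than $0.27$. For $x=\|v\|\le x_0$,

$$(1+x^2)^{1/2}\ge1+0.49x^2,\qquad 1+3x+3x^2\le2(1+x^2),\qquad \kappa x/2\le h/3 .$$

It follows that

$$H(\theta+v)\ge J+0.49hx^2-\epsilon-\kappa x^3/2\ge J-\epsilon+0.156\,hx^2. \tag{S.4}$$

This proves (S.3) for $x\le x_0$.

At $x=x_0$, the last term of (S.4) is at least $0.069h^3/\kappa^2$, which is at least $3\epsilon/2$ by hypothesis. So on the sphere $\|v\|=x_0$,

$$H(\theta+v)\ge J+\epsilon/2\ge H(\theta).$$

Along each ray from $\theta$, the convex function $H$ is therefore nondecreasing beyond this sphere. Hence $H(\theta+v)\ge J+\epsilon/2\ge h$ for $x\ge x_0$ as well.

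If the instruments are scalar and identically distributed with equal $b_j$, then $H$ is invariant under permutations. Averaging over them gives $H(\theta+v)\ge H(\theta)\ge J-\epsilon/2$, with no condition on $\epsilon$.

**(iii)** Let $A^M$ be $A$ clipped to $[-M,M]$, and let $H^M$ and $J^M$ be the corresponding functionals. They are the integrals defining $H$ and $J$, restricted to $[-M,M]$. The integrands are nonnegative, so $H\ge H^M$ and $J^M\uparrow J$.

If $J>h_0$, fix $M$ with $J^M>h_0$. Apply (ii) to $(A^M+M)/(2M)$ and $b/(2M)$. Eventually $H(\lambda)\ge H^M(\lambda)\ge\lambda^\top b$ for all $\lambda$, so $Q$ is compatible.

Conversely, compatibility implies

$$h\le H^M(\theta)+\|A-A^M\|_2\le J+M\epsilon+\|A-A^M\|_2 .$$

If this holds infinitely often, let $\epsilon\to0$ and then $M\to\infty$ to get $h_0\le J$. ∎

### S3. Details for Example 1

The linear regression of $A$ on $U$ has residual variance

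$$\frac{\sigma^2\operatorname{var}(A)}{\sigma^2+\Delta^2\operatorname{var}(A)}.$$

This is at least $E\{\operatorname{var}(A\mid U)\}$, so (3.2) implies (3.3). In the normal case, $A$ given $U$ is normal with this variance, and $J$ equals its square root.

In the binary case, $J=\int L\{pf_1,(1-p)f_0\}$. Here $f_0$ and $f_1$ are normal densities with variance $\sigma^2$ and means $|\Delta|$ apart. Concavity and the Cauchy–Schwarz inequality give

$$\tfrac12\min(e,1-e)\le I(e)\le\{e(1-e)\}^{1/2}.$$

Hence

$$\min(p,1-p)\,\Phi\{-|\Delta|/(2\sigma)\}\le J\le\exp\{-\Delta^2/(8\sigma^2)\}.$$

Both sides have logarithm $-\{1+o(1)\}\Delta^2/(8\sigma^2)$ as $|\Delta|\to\infty$, which gives the stated radius.

### S4. Proof of Theorem 2

Put $\Psi(t)=t\Phi(t)+\varphi(t)$. Then $I(e)=\inf_t\{\Psi(t)-et\}$, and the expression in braces is 1-Lipschitz in $t$. Truncating $\Phi^{-1}\{e(U)\}$ and approximating in $L^1$ gives

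$$J(Q)=\inf_t E_Q\big[\Psi\{t(U)\}-A\,t(U)\big],$$

where the infimum is over bounded continuous functions $t$. So $J$ is concave and upper semicontinuous.

The laws that reproduce the primary law form a compact convex set. It contains a law with $U$ independent of $A$, for which $J=I(p)$. Consequently, the values of $\tau$ with $J\ge x$ form the closed interval $[\underline\tau(x),\overline\tau(x)]$. The function $\overline\tau$ is concave and nonincreasing, and $\underline\tau$ is convex and nondecreasing.

The function $L$ is concave, positively homogeneous and nonnegative. It is therefore superadditive and nondecreasing. It is also supermodular, because

$$\partial_v\partial_wL=-vw(v+w)^{-3}I''\{v/(v+w)\}\ge0.$$

**(i)** A mixture of extensions is an extension of the mixture, because the law of $Z$ is fixed. So the compatible laws form a convex set, and the identified set is an interval. By Theorem 1, its upper endpoint lies between $\overline\tau(h+\epsilon)$ and $\overline\tau(h-\epsilon/2)$.

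Manski's interval has length one. Concavity thus gives, for $x<x'\le I(p)$,

$$0\le\overline\tau(x)-\overline\tau(x')\le(x'-x)/\{I(p)-x\}.$$

Apply this on each side of $h$. The lower endpoint is symmetric.

**(ii)** Exactly one law attains $\overline\tau(0)$. It has $U=(0,Y)$ for treated units and $U=(Y,1)$ for untreated units. The groups overlap only at $U=(0,1)$, with masses $p_{11}$ and $p_{00}$. Elsewhere $e(U)\in\{0,1\}$, so this law has $J=L(p_{11},p_{00})$. Since the maximum defining $\overline\tau(x)$ is attained, the first equivalence follows. The second is symmetric.

Superadditivity and monotonicity give

$$L(p_{11},p_{00})+L(p_{10},p_{01})\le L(p,1-p)=I(p).$$

Both terms equal $I(p)/2$ when $Y$ is a fair coin independent of $A$.

**(iii)** Since $I''\le-2$, the function $I(e)+e^2$ is concave. Jensen's inequality gives $\operatorname{var}\{e(U)\}\le I(p)-J(Q)$. Moreover,

$$E(Y\mid A=1)-E(Y\mid A=0)-\tau=\frac{\operatorname{cov}\{Y_1,e(U)\}}{p}+\frac{\operatorname{cov}\{Y_0,e(U)\}}{1-p}.$$

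Each potential outcome has standard deviation at most $1/2$, and the claim follows.

**(iv)** Here $J$ is the sum, over the four types $(Y_0,Y_1)$, of $L(\text{treated mass},\text{untreated mass})$. Take a law with $\tau\ge0$ in which type $(1,0)$ has mass $m>0$ and propensity $e'$. Type $(0,1)$ then has mass at least $m$; call its propensity $e$.

Remove all of type $(1,0)$, and a proportional part of type $(0,1)$ of mass $m$. Give the removed units with observed $Y=1$ the type $(1,1)$. Their treated and untreated masses are $me$ and $m(1-e')$. Give the other removed units the type $(0,0)$. Their masses are $me'$ and $m(1-e)$.

This changes neither the primary law nor $\tau$. By superadditivity, $J$ increases by at least

$$m\{L(e,1-e')+L(e',1-e)-L(e,1-e)-L(e',1-e')\}.$$

This is nonnegative by supermodularity, since the first two arguments are the coordinatewise maximum and minimum of the last two, in some order.

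It therefore suffices to consider laws without type $(1,0)$. Such a law is determined by the treated mass $v$ and untreated mass $w$ of type $(0,1)$. It has $\tau=v+w$, and its $J$ is the expression in (3.4). At $\tau=0$, that expression equals $E[I\{P(A=1\mid Y)\}]$. ∎

### S5. Proof of Theorem 3

Suppose first that the datasets share their units. Then $T$ is the U-statistic with kernel $X_i^\top X_{i'}$, where $X=AZ$. This vector has mean $b$. Its covariance matrix $\Sigma$ is dominated by $E(A^2ZZ^\top)$, and hence by the identity. The Hoeffding decomposition gives $E(T)=h^2$ and

$$\operatorname{var}(T)=\frac{4\,b^\top\Sigma b}{n_1}+\frac{2\operatorname{tr}(\Sigma^2)}{n_1(n_1-1)} .$$

This implies the variance bound. For independent datasets, apply the same identity to each block and sum.

Since $|T_+^{1/2}-h|\le|T-h^2|/h$, we obtain $\hat h-h=O_p(n_1^{-1/2}+d^{1/2}/n_1)$. The cap at $I(\hat p)$ is inactive with probability tending to one.

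Mixing optimal laws shows that $\overline\tau$ is jointly concave in the cell probabilities and $x$, on the convex set where $0\le x\le I(p)$. It is therefore Lipschitz near the relative interior point given by the true $p_{ay}$ and $h_0$. The same holds for the convex function $\underline\tau$. The sample frequencies have error $O_p(n_0^{-1/2})$, and Theorem 2(i) contributes $O(\epsilon)$. ∎

### S6. Proof of Theorem 4

**(i)** Put $S=\theta^\top Z$. In the given extension, $E\{S1(A\in B)\}$ is within $r$ of $E\{\nu(A)1(A\in B)\}$. Conditioning on $U$ and using Lemma 2 with $v=0$,

$$E\{S1(A\in B)\}\le E\big[I_S\{Q(A\in B\mid U)\}\big]\le E\big[I\{Q(A\in B\mid U)\}\big]+\epsilon/2 .$$

**(ii)** We first realize $\nu$ with one normal instrument $N$, and then replace $N$ by $Z$.

*Step 1.* Apply Lemma 1 with $X=N$ standard normal. The attainable functions $E(N\mid A)$ form a convex, weakly compact subset of $L^2$, with support function (S.1). Since $E\{\nu(A)\}=0$, condition (6.1) gives, for every square-integrable $\psi(A)$,

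$$E\{\nu(A)\psi(A)\}=\int E[\nu(A)1\{\psi(A)>t\}]\,dt\le\int E\big[I\{Q(\psi(A)>t\mid U)\}\big]\,dt .$$

By the Hahn–Banach theorem, $\nu$ belongs to this set. So there is a law of $(N,A,U)$ with $(A,U)\sim Q$, $N$ independent of $U$, and $E(N\mid A)=\nu(A)$.

*Step 2.* Let $\xi$ be the randomized rank of $S=\theta^\top Z$, and put $w(e)=E[Z\,1\{\xi>1-e\}]$. For every $\lambda$ we have $\lambda^\top w(e)\le I_{\lambda^\top Z}(e)$, with equality at $\lambda=\theta$. Hence $|\theta^\top w(e)-I(e)|\le\epsilon/2$.

Let $w_\perp$ be the component of $w(e)$ orthogonal to $\theta$. If it is nonzero, take $v$ in its direction, with length $x=\delta^{1/2}\le1$. The right side of (S.2) is at most $2\epsilon+\kappa x^3/2$. Also $\{(1+x^2)^{1/2}-1\}I(e)\le x^2/5$. Therefore

$$x\|w_\perp\|\le x^2/5+5\epsilon/2+\kappa x^3/2 .$$

Since $\epsilon=\kappa x^2$, we obtain

$$\|w(e)-\theta I(e)\|\le4\kappa\delta^{1/2}\quad\text{for all }e. \tag{S.5}$$

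Fix an integer $m\ge1$. Put $c=\lceil m\xi\rceil$ and $N=\Phi^{-1}\{(c-\xi')/m\}$, where $\xi'$ is an independent uniform variable. Then $N$ is standard normal, $c$ is a function of $N$, and $E(Z\mid N)=E(Z\mid c)$.

On $\{c=i\}$, the quantities $E(Z\mid c)$ and $E(N\mid c)$ are $m$ times the increments of $w$ and $I$ between $1-i/m$ and $1-(i-1)/m$. So (S.5) gives

$$\|E(Z\mid N)-\theta N\|_2\le8m\kappa\delta^{1/2}+\zeta_m,\qquad \zeta_m=\|N-E(N\mid c)\|_2 .$$

The number $\zeta_m$ depends only on $m$. It tends to zero, because averages over $m$ equal subintervals converge to $\Phi^{-1}$ in $L^2(0,1)$. Put $\omega(r)=\min_m(8mr+\zeta_m)$, which tends to zero with $r$, and choose the minimizing $m$ at $r=\kappa\delta^{1/2}$.

*Step 3.* Start from the law of Step 1. Draw $Z$ given $N$ as in Step 2, conditionally independently of $(A,U)$. Then $(Z,N)$ is independent of $U$, so this is an extension of $Q$. Moreover,

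$$E(Z\mid A)-\theta\nu(A)=E\{E(Z\mid N)-\theta N\mid A\}.$$

By Jensen's inequality, this has norm at most $\omega(\kappa\delta^{1/2})$. The triangle inequality adds $\varrho$. ∎
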